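# Optimal Convergence Rates for Fixed-Point Iterations of Generalized Averaged Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Xu proved that the fixed-point iteration of a generalized averaged nonexpansive (GAN) operator with exponent $\gamma$ has local convergence rate $o(k^{-1/\gamma})$. For $\gamma\ge1$, their global rates require Hölder regularity as an additional hypothesis. We show that for $\gamma=1$ and an inner product norm on $\mathbb R^n$, $n\ge2$, Hölder regularity on bounded sets is automatic and the local rate improves by a power of $k$. If the GAN constant is $\mu\in(0,1)$ and $s=\sqrt{1-\mu^2}$, the local rate is $O(k^{-(1+s)/(2s)})$ and the global rate is $O(k^{-(1-s)/(2s)})$. Both orders are attained. We also characterize all norms for which the rate $o(1/k)$ can be improved, and show that the gain is then always a power of $k$. These norms include every smooth norm in dimension at least two and every complex norm. Finally, we find the optimal contraction factor for $\gamma<1$, and prove that for $\gamma>1$ the rate of Lin and Xu is optimal already in the Euclidean plane.

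**Key words.** fixed-point iteration, generalized averaged nonexpansive, Hölder regularity, convergence rate

## 1. Introduction

This paper is concerned with the speed of the fixed-point iteration $x^{k+1}=Tx^k$, the form taken by many algorithms in convex optimization. Following Lin and Xu [7], we call $T:\mathbb R^n\to\mathbb R^n$ *$\mu$-generalized averaged nonexpansive* ($\mu$-GAN) with exponent $\gamma>0$, with respect to a norm $\|\cdot\|$, if
$$
\|Tx-Ty\|^\gamma+\mu\|(I-T)x-(I-T)y\|^\gamma\le\|x-y\|^\gamma\quad\text{for all }x,y\in\mathbb R^n. \tag{1.1}
$$
Here $\mu>0$. Let $\Omega_\mu^\gamma$ be the class of such operators whose fixed-point set $\operatorname{Fix}(T)$ is nonempty. For a Picard sequence $\{x^k\}$ with limit $x^*$, the *local rate* is the decay rate of $\|x^{k+1}-x^k\|$, and the *global rate* is that of $\|x^k-x^*\|$. The main convergence theorem of [7] is the following.

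**Theorem 1.1** ([7, Theorem 4.1]). *Every Picard sequence of $T\in\Omega_\mu^\gamma$ converges to a fixed point of $T$ and satisfies $\|x^{k+1}-x^k\|=o(k^{-1/\gamma})$.*

For $\gamma=2$ and an inner product norm, this is the classical rate for averaged operators, which is known to be optimal in infinite-dimensional Hilbert space [2, 3]. Global rates for averaged operators were derived from Hölder regularity by Borwein, Li and Tam [1], and extended to GAN operators in [7, Theorem 5.7]. The exponent $\gamma=1$ is the one used in [7] to obtain faster rates for optimization algorithms. For this exponent we know of no local rate better than $o(1/k)$, and of no global rate without a further hypothesis. Two questions arise. For which exponents and norms can Theorem 1.1 be improved? When does (1.1) alone yield a global rate?

For $\gamma=1$ we answer both questions for every norm. We introduce a geometric property of the norm, called $\mu$-rigidity. If it holds, then there is $\sigma>0$ such that every operator in $\Omega_\mu^1$ has local rate $O(k^{-1-\sigma})$ and global rate $O(k^{-\sigma})$. If it fails, then $o(1/k)$ cannot be improved at all. For inner product norms, $n\ge2$ and $\mu<1$, the best value is
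$$
\sigma=\frac12\Big(\frac1{\sqrt{1-\mu^2}}-1\Big).
$$
For these norms we also determine the optimal rate at every other exponent. In particular, the restriction of our improvements to $\gamma\le1$ is necessary.

Our starting point is that (1.1) with $\gamma=1$ makes $I-T$ a $\delta$-monotone mapping when the norm comes from an inner product. Kovalev [5] proved that nonconstant $\delta$-monotone mappings of a Hilbert space of dimension at least two are quasisymmetric. Their sharp planar distortion is recorded in [4]. The idea that an angle condition forces a growth condition comes from these papers, and Lemma 4.2 below is in substance known from them. Our contributions are the characterization for arbitrary norms, where $I-T$ may be neither constant nor injective, the resulting convergence rates, and the operators that show their optimality.

The paper has seven sections. Section 2 introduces ridges and rigidity of a norm. Sections 3 and 4 treat the exponent $1$, for general norms and for inner product norms respectively. Section 5 treats the remaining exponents. Section 6 applies the results to gradient descent, and Section 7 concludes.

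## 2. GAN operators and ridges of a norm

In this section we associate with the norm a finite family of subspaces, which will govern the convergence rate. In Sections 2 and 3, $\|\cdot\|$ is an arbitrary norm and $\mu\in(0,1]$. Larger values of $\mu$ leave only the identity in $\Omega^1_\mu$ [7, Proposition 3.11].

Matrices carry the induced operator norm, and $d(x,E)$ is the distance from $x$ to $E$. Let $J(w)$ be the nonempty set of linear functionals $j$ of norm at most $1$ with $j(w)=\|w\|$. We write
$$
\Delta_wF(x):=F(x+w)-F(x).
$$

The following is the normed-space form of $\delta$-monotonicity [5].

**Definition 2.1.** A continuous operator $F:\mathbb R^n\to\mathbb R^n$ is *$\mu$-accretive* if
$$
j(\Delta_wF(x))\ge\mu\|\Delta_wF(x)\|\quad\text{for all }x,w\in\mathbb R^n,\ j\in J(w).
$$
The closed convex cone of linear $\mu$-accretive operators is denoted by $\mathcal K_\mu$.

We shall use three elementary facts.

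- If $T$ is $\mu$-GAN with exponent $1$, then $F=I-T$ is $\mu$-accretive. Indeed, for $u=\Delta_wF(x)$ and $j\in J(w)$ we have $\|w\|-j(u)\le\|w-u\|\le\|w\|-\mu\|u\|$.
- Convolution with a nonnegative mollifier preserves $\mu$-accretivity, by the triangle inequality. A smooth $\mu$-accretive operator satisfies $DF(x)\in\mathcal K_\mu$, since $J(tw)=J(w)$ for $t>0$.
- A composition of two $\mu$-GAN operators with exponent $1$ is $\mu$-GAN with exponent $1$, again by the triangle inequality.

**Definition 2.2.** A subspace $N$ is a *$\mu$-ridge* if it is the range of a linear projection $P$ with
$$
\|Px\|+\mu\|x-Px\|\le\|x\|\quad\text{for all }x. \tag{2.1}
$$
The family of $\mu$-ridges is denoted by $\mathcal R_\mu$. The norm is *$\mu$-rigid* if there are no $\mu$-ridges $N'\subset N$ with $\dim N=\dim N'+1$.

Both $\{0\}$ and $\mathbb R^n$ are $\mu$-ridges. Inequality (2.1) says that $P$ is $\mu$-GAN with exponent $1$, so it implies $I-P\in\mathcal K_\mu$. To describe $\mathcal R_\mu$ we need a technical lemma.

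**Lemma 2.3.** *Let $P$ be a linear projection onto $N$ with $\|P\|\le1$, and let $B\in\mathcal K_\mu$. Then $\mu\|Bv\|\le\|PBv\|$ for all $v\in N$, and $PB|_N$ is $\mu$-accretive on the normed space $N$.*

*Proof.* Let $j$ be a functional on $N$ of norm at most $1$ with $j(v)=\|v\|$. Then $j\circ P\in J(v)$, and hence
$$
\|PBv\|\ge j(PBv)\ge\mu\|Bv\|\ge\mu\|PBv\|. \qquad\square
$$

**Proposition 2.4.** *The following statements hold.*

(i) *For $B\in\mathcal K_\mu$, there is a projection $P$ onto $\ker B$ satisfying (2.1) and $PB=0$.*

(ii) *The family $\mathcal R_\mu$ is finite and closed under intersection.*

(iii) *If $N\in\mathcal R_\mu$, then every $\mu$-ridge of the normed space $N$ belongs to $\mathcal R_\mu$.*

*Proof.* We first prove (i). Let $x(t)=e^{-tB}x$. For $j\in J(x(t))$ and $h\downarrow0$,
$$
\|x(t-h)\|\ge j(x(t-h))\ge\|x(t)\|+h\mu\|Bx(t)\|+o(h).
$$
Thus the locally Lipschitz function $\|x(t)\|$ has derivative at most $-\mu\|x'(t)\|$ almost everywhere, and
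$$
\|x(t)\|+\mu\int_0^t\|x'(\tau)\|\,d\tau\le\|x\|.
$$
Consequently $P:=\lim_{t\to\infty}e^{-tB}$ exists and satisfies (2.1). The identities $e^{-tB}P=P=Pe^{-tB}$ give $BP=PB=0$. Since $P$ is the identity on $\ker B$, it is a projection onto $\ker B$.

To prove (ii), let $P,Q$ be projections satisfying (2.1). Then $B:=(I-P)+(I-Q)$ belongs to $\mathcal K_\mu$, and
$$
j(Bw)\ge\mu\|w-Pw\|+\mu\|w-Qw\|\quad\text{for }j\in J(w).
$$
Hence the intersection of the two ranges equals $\ker B$, which is a $\mu$-ridge by (i).

Now suppose that $\|P-Q\|<\mu$. Take $v$ in the range of $P$ and put $u=(I-Q)v$. Since $Qu=0$, Lemma 2.3 gives
$$
\mu\|u\|\le\|Pu\|=\|(P-Q)u\|.
$$
Therefore $u=0$. By symmetry, $P$ and $Q$ have the same range. The unit ball of the matrix space is covered by finitely many sets of diameter less than $\mu$, so $\mathcal R_\mu$ is finite.

Statement (iii) follows by composing the two projections. $\square$

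We close this section with examples.

**Proposition 2.5.** *The following statements hold.*

(i) *If $n\ge2$ and the norm is differentiable away from $0$, then it is $\mu$-rigid for every $\mu$.*

(ii) *If some compact connected group of linear isometries has no common fixed vector other than $0$, then the norm is $\mu$-rigid for every $\mu$.*

(iii) *The $\ell_1$ norm is not $\mu$-rigid for any $\mu$. A polyhedral norm is not $\mu$-rigid when $\mu$ is small enough.*

*Proof.* (i) If $P\ne0,I$ satisfies (2.1), choose nonzero vectors $v=Pv$ and $y\in\ker P$. Then $\|v+ty\|\ge\|v\|+\mu|t|\|y\|$, which contradicts differentiability at $v$. So the only ridges are $\{0\}$ and $\mathbb R^n$.

(ii) The group permutes the finite set $\mathcal R_\mu$. Being connected, it leaves each ridge invariant. Choose an invariant inner product. If ridges $N'\subset N$ differed in dimension by one, the orthogonal complement of $N'$ in $N$ would be an invariant line. The group would act on this line by $\pm1$, and hence trivially, a contradiction.

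(iii) For $\ell_1$, the projection onto a coordinate axis satisfies (2.1). For a polyhedral norm, let $e$ be a vertex of the unit ball. Choose a functional $\phi$ with $\phi(e)=1$ and $|\phi|<1$ at all vertices other than $\pm e$. For small $\mu$, the projection $Px=\phi(x)e$ satisfies (2.1) at every vertex, and hence everywhere by convexity. In both cases some line is a $\mu$-ridge. $\square$

Statement (i) covers $\ell_p$ for $1<p<\infty$. Statement (ii) covers every complex norm on $\mathbb C^m$, and sums of Euclidean norms of blocks of size at least two. It also covers the nuclear and spectral norms of matrices with at least two rows.

## 3. Convergence rate analysis for general norms

In this section we show that rigidity decides whether Theorem 1.1 can be improved at $\gamma=1$. We call $T$ *Hölder regular on bounded sets with exponent $\alpha$* if, on every bounded set, $d(x,\operatorname{Fix}(T))\le C\|x-Tx\|^\alpha$ for some constant $C$ (cf. [1]). We state the main theorem first.

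**Theorem 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and let $\mu\in(0,1]$.*

(i) *If the norm is $\mu$-rigid, there is $q>1$, depending only on the norm and $\mu$, with the following property. For every $T\in\Omega_\mu^1$, the set $\operatorname{Fix}(T)$ is an affine subspace, $T$ is Hölder regular on bounded sets with exponent $1/q$, and every Picard sequence satisfies*
$$
\|x^{k+1}-x^k\|=O\big(k^{-\frac q{q-1}}\big),\qquad\|x^k-x^*\|=O\big(k^{-\frac1{q-1}}\big).
$$

(ii) *If the norm is not $\mu$-rigid, then for every positive, nonincreasing, summable sequence $\{a_k\}$, some $T\in\Omega_\mu^1$ has a Picard sequence with*
$$
\|x^{k+1}-x^k\|=a_k,\qquad\|x^k-x^*\|=\sum_{i\ge k}a_i.
$$

In case (ii), no local rate $O(\varepsilon_k/k)$ with $0<\varepsilon_k\to0$ holds throughout $\Omega^1_\mu$. To see this, choose increasing positive integers $k_i$ with $\varepsilon_{k_i}\le4^{-i}$, and take $a_k=\sum_{i:\,k_i\ge k}2^{-i}/k_i$. Since $ka_k\le2\sum_{i\ge k/2}a_i$, no global rate holds throughout the class either.

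The idea for (i) is to turn a vector $w$ into $-w$ along an ellipse on which every $B\in\mathcal K_\mu$ has roughly constant size. This lets us compare the increments of $I-T$ on the two sides of a point. The next two lemmas construct the ellipse.

**Lemma 3.2.** *There is $C>0$, depending only on the norm and $\mu$, such that for every $B\in\mathcal K_\mu$ there are numbers $\lambda_N\ge0$ with*
$$
C^{-1}\|Bw\|\le\sum_{N\in\mathcal R_\mu\setminus\{\mathbb R^n\}}\lambda_N\,d(w,N)\le C\|Bw\|\quad\text{for all }w.
$$

*Proof.* We use induction on the dimension, dimension zero being trivial. By homogeneity and compactness, it suffices to fix $B_0\in\mathcal K_\mu$ of norm $1$ and find one constant for all $B\in\mathcal K_\mu$ of norm $1$ near $B_0$. The symbol $\asymp$ will denote two-sided bounds whose constants may depend on $B_0$, but not on $B$ or $w$.

Let $P$ be the projection onto $N:=\ker B_0\ne\mathbb R^n$ given by Proposition 2.4(i). Choose $c>0$ with $\|B_0y\|\ge c\|y\|$ on $\ker P$, and suppose that $\|B-B_0\|\le\varepsilon:=\mu c/4$. Write $w=v+y$ with $v=Pw$. Since $PB_0=0$, Lemma 2.3 yields
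$$
\mu\|Bv\|\le\|PBv\|\le\|Bw\|+\varepsilon\|y\|. \tag{3.1}
$$
It follows that
$$
c\|y\|\le\|Bw\|+\|Bv\|+\varepsilon\|y\|\le\frac2\mu\big(\|Bw\|+\varepsilon\|y\|\big)=\frac2\mu\|Bw\|+\frac c2\|y\|.
$$
Together with (3.1) and $\|Bw\|\le\|y\|+\|PBv\|/\mu$, this gives
$$
\|Bw\|\asymp\|y\|+\|PBv\|.
$$

By Lemma 2.3, the induction hypothesis applies to $PB|_N$. Thus $\|PBv\|\asymp\sum_M\lambda_Md(v,M)$, where $M$ runs over the proper $\mu$-ridges of $N$. These belong to $\mathcal R_\mu$ by Proposition 2.4(iii). Testing with a unit vector of $N$ at distance $1$ from $M$ shows that $\lambda_M$ is bounded independently of $B$. Moreover,
$$
|d(v,M)-d(w,M)|\le\|y\|,\qquad d(w,N)\le\|y\|\le2d(w,N).
$$
Therefore $\|Bw\|\asymp d(w,N)+\sum_M\lambda_Md(w,M)$. $\square$

For vectors $w,z$, we write $w_t:=w\cos t+z\sin t$.

**Lemma 3.3.** *Let $\mathcal R$ be a finite family of subspaces that contains $\mathbb R^n$ and is closed under intersection. Suppose that every strict inclusion between its members has codimension at least two. Then there is $C$ such that, for every $w$, some $z$ satisfies*
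$$
d(w_t,N)\le C\,d(w_{t'},N)\quad\text{for all }N\in\mathcal R,\ t,t'\in\mathbb R. \tag{3.2}
$$

*Proof.* We use induction on the cardinality of $\mathcal R$. Let $N_0$ be its smallest member. For $w\in N_0$ take $z=0$; this also settles the case $\mathcal R=\{\mathbb R^n\}$. The assertion is invariant under scaling $w$ and under adding an element of $N_0$ to $w$. We may therefore assume that $w$ lies in the compact set
$$
S=\{w:\|w\|=d(w,N_0)=1\}.
$$
It suffices to find a constant that works near each $a\in S$.

The family $\mathcal R':=\{N\in\mathcal R:a\in N\}$ satisfies the hypotheses and omits $N_0$. Let $C'$ be its constant, given by induction, and let $M$ be its smallest member. For $N\in\mathcal R\setminus\mathcal R'$, the member $N\cap M$ is strictly contained in $M$, so it has codimension at least two in $M$. Hence $(N\cap M)+\mathbb Ra$ is a proper subspace of $M$. Choose $b\in M$ outside these finitely many subspaces. The ellipse $a\cos t+b\sin t$ then misses every $N\in\mathcal R\setminus\mathcal R'$, and so it stays at distance at least $2\eta$ from them, for some $\eta>0$.

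Let $w=a+y$ with $(1+C')\|y\|\le\eta$. Choose $z'$ such that the pair $y,z'$ satisfies (3.2) for $\mathcal R'$ with constant $C'$. In particular, $d(z',M)\le C'\|y\|$. Subtracting an element of $M$ from $z'$ changes no distance to a member of $\mathcal R'$, so we may assume that $\|z'\|\le C'\|y\|$. With $z:=b+z'$ we have
$$
w_t=(a\cos t+b\sin t)+(y\cos t+z'\sin t).
$$
If $N\in\mathcal R'$, the first term lies in $N$, and (3.2) holds with constant $C'$. If $N\notin\mathcal R'$, we use that the second term has norm at most $\eta$, and obtain
$$
\eta\le d(w_t,N)\le\|a\|+\|b\|+\eta\quad\text{for all }t.
$$
This proves (3.2) near $a$. $\square$

The next lemma passes from linear to nonlinear operators. It does not require rigidity.

**Lemma 3.4.** *Let $H\ge1$, and suppose that $\|Bw_t\|\le H\|Bw_{t'}\|$ for all $B\in\mathcal K_\mu$ and all $t,t'$. Put $m=\lceil3\pi H/\mu\rceil$, $\theta=2^{-m}$ and $A=(2/\mu)^m$. Then every $\mu$-accretive $F$ satisfies*
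$$
\|\Delta_{\theta w_t}F(x)\|\le A\|\Delta_wF(x)\|\quad\text{for all }x\text{ and }t.
$$

*Proof.* By mollification and periodicity, we may assume that $F$ is smooth and $|t|\le\pi$. Let $v_i:=2^{-i}w_{it/m}$ for $0\le i\le m$. Fix $i<m$, and put
$$
h:=2v_{i+1}-v_i,\qquad v^\pm:=\tfrac12(v_i\pm h).
$$
Then $v^+=v_{i+1}$ and $v^++v^-=v_i$. Since $\frac d{d\tau}w_\tau=w_{\tau+\pi/2}$, every $B\in\mathcal K_\mu$ satisfies
$$
\|Bh\|\le\frac{\pi H}m\|Bv_i\|\le\frac\mu3\|Bv_i\|.
$$
For $j\in J(v_i)$ we deduce that
$$
j(Bv^\pm)\ge\frac\mu3\|Bv_i\|\ge\frac\mu2\|Bv^\pm\|.
$$
Integrate these inequalities, with $B=DF$, along the segments from $x$ to $x+v^+$ and from $x+v^+$ to $x+v_i$. This gives
$$
\frac\mu2\|\Delta_{v_{i+1}}F(x)\|\le j(\Delta_{v_{i+1}}F(x))\le j(\Delta_{v_i}F(x))\le\|\Delta_{v_i}F(x)\|.
$$
Since $v_0=w$ and $v_m=\theta w_t$, the lemma follows. $\square$

**Proposition 3.5.** *If the norm is $\mu$-rigid, there are $C,p>0$ and $q>1$ such that every $\mu$-accretive $F$ satisfies*
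$$
C^{-1}t^q\|\Delta_wF(x)\|\le\|\Delta_{tw}F(x)\|\le Ct^p\|\Delta_wF(x)\| \tag{3.3}
$$
*for all $x,w\in\mathbb R^n$ and $0<t\le1$.*

*Proof.* By Proposition 2.4(ii) and rigidity, Lemma 3.3 applies to $\mathcal R_\mu$. Combined with Lemma 3.2, it provides for every $w$ a vector $z$ as required in Lemma 3.4, with $H$ independent of $w$. Taking $t=\pi$ in that lemma, we get
$$
\|\Delta_{-\theta w}F(x)\|\le A\|\Delta_wF(x)\|\quad\text{for all }x,w. \tag{3.4}
$$
Fix $x$, $w$ and $j\in J(w)$, and set $g(t):=j(\Delta_{tw}F(x))$. For $0\le t<t'$,
$$
\mu\|F(x+t'w)-F(x+tw)\|\le g(t')-g(t)\le\|F(x+t'w)-F(x+tw)\|. \tag{3.5}
$$
Apply (3.4) at the point $x+tw$, first to the vector $-tw$ and then to $tw/\theta$. By (3.5), we obtain
$$
g((1+\theta)t)\le(1+A/\mu)\,g(t),\qquad g((1+1/\theta)t)\ge(1+\mu/A)\,g(t).
$$
Define $q>1$ and $p>0$ by $(1+\theta)^q=1+A/\mu$ and $(1+1/\theta)^p=1+\mu/A$. Since $g$ is nondecreasing, iteration gives
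$$
(1+A/\mu)^{-1}t^qg(1)\le g(t)\le(1+\mu/A)\,t^pg(1),\qquad0<t\le1.
$$
Another use of (3.5) yields (3.3). $\square$

The last lemma converts an error bound into rates. The recursion in its proof is standard [1, 7].

**Lemma 3.6.** *Let $\{x^k\}$ be a Picard sequence of $T\in\Omega^1_\mu$, and let $d_k:=d(x^k,\operatorname{Fix}(T))$ with $d_0>0$. Suppose that $\|x^{k+1}-x^k\|\ge c\,d_k^q$ for all $k$, where $c>0$ and $q>1$. Then*
$$
d_k\le\big(d_0^{1-q}+(q-1)\mu ck\big)^{-\frac1{q-1}},\qquad\|x^k-x^*\|\le\frac{d_k}\mu,\qquad\|x^{k+1}-x^k\|\le\frac{2d_{\lfloor k/2\rfloor}}{\mu(k+1)}.
$$

*Proof.* Let $\hat x$ be a fixed point nearest to $x^k$. By (1.1),
$$
\|x^{i+1}-\hat x\|+\mu\|x^{i+1}-x^i\|\le\|x^i-\hat x\|.
$$
The case $i=k$ gives $d_{k+1}\le d_k-\mu c\,d_k^q$. As long as $d_{k+1}>0$, convexity of $t^{1-q}$ then gives $d_{k+1}^{1-q}\ge d_k^{1-q}+(q-1)\mu c$. This proves the first estimate.

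Summing over $i\ge k$ gives $\mu\sum_{i\ge k}\|x^{i+1}-x^i\|\le d_k$, which proves the second estimate. Used at the index $\lfloor k/2\rfloor$, it also proves the third, because the step lengths are nonincreasing. $\square$

*Proof of Theorem 3.1.* We first prove (i). The operator $F=I-T$ is $\mu$-accretive and $2$-Lipschitz. Suppose that $\Delta_wF(y)=0$ at one point $y$. By (3.3), $\Delta_{tw}F(y)=0$ for all $t>0$. Hence, for every $x$ and every $t\ge1$,
$$
\|\Delta_wF(x)\|\le Ct^{-p}\|\Delta_{tw}F(x)\|\le4Ct^{-p}\|x-y\|.
$$
Letting $t\to\infty$ gives $\Delta_wF(x)=0$. Thus the set $V:=\{w:\Delta_wF(x)=0\}$ does not depend on $x$. It is therefore an additive group. It is also closed under positive multiples, so it is a subspace, and $\operatorname{Fix}(T)=\hat x+V$ for any fixed point $\hat x$.

We may assume that $V\ne\mathbb R^n$. For $R>0$, compactness of spheres in $\mathbb R^n/V$ shows that
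$$
c_R:=\min\{\|F(\hat x+w)\|:d(w,V)=R\}>0.
$$
If $d(x,\operatorname{Fix}(T))=tR$ with $0<t\le1$, apply (3.3) at $\hat x$ with $w=(x-\hat x)/t$. We obtain
$$
\|x-Tx\|\ge C^{-1}c_RR^{-q}\,d(x,\operatorname{Fix}(T))^q.
$$
This is the asserted Hölder regularity. Picard sequences are bounded, so Lemma 3.6 gives the rates.

We now prove (ii). Let $N'\subset N$ be $\mu$-ridges with $\dim N=\dim N'+1$, and let $P',P$ be corresponding projections satisfying (2.1). There are a unit vector $e\in N$ and a functional $\phi$ on $N$ such that $\phi(e)=1$ and $v-P'v=\phi(v)e$ for $v\in N$.

Put $t_k=\sum_{i\ge k}a_i$. Let $h$ satisfy $h(t_k)=a_k$, be affine on each $[t_{k+1},t_k]$, vanish on $(-\infty,0]$, and be constant on $[t_0,\infty)$. Then $h$ is continuous, and its slopes lie in $[0,1]$. Define $Uv:=v-h(\phi(v))e$ on $N$. For $v,v'\in N$ and $w=v-v'$, there is $\tau\in[0,1]$ with $Uv-Uv'=(1-\tau)w+\tau P'w$. Hence
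$$
\|Uv-Uv'\|+\mu\|w-(Uv-Uv')\|\le(1-\tau)\|w\|+\tau\big(\|P'w\|+\mu\|w-P'w\|\big)\le\|w\|.
$$
The composition $T:=U\circ P$ fixes $0$ and therefore belongs to $\Omega_\mu^1$. The points $x^k=t_ke$ form the required Picard sequence. $\square$

## 4. Convergence rate analysis for inner product norms

In this section we find the best exponents in Theorem 3.1(i) for inner product norms, with constants independent of the dimension. We also remove the assumption that a fixed point exists. After a change of basis, the norm is Euclidean. Let $n\ge2$, $\mu\in(0,1)$, and
$$
s:=\sqrt{1-\mu^2},\qquad q:=\frac{1+s}{1-s}. \tag{4.1}
$$
The identity counts as a translation.

**Theorem 4.1.** *There is $c>0$, depending only on $\mu$, such that the following statements hold.*

(i) *If $T$ is $\mu$-GAN with exponent $1$ and is not a translation, then it has exactly one fixed point $x^*$. For every $x^0\ne x^*$ and every $k\ge0$,*
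$$
\|x^k-x^*\|\le E_k:=\|x^0-x^*\|\Big(1+ck\frac{\|x^1-x^0\|}{\|x^0-x^*\|}\Big)^{-\frac{1-s}{2s}},
$$
$$
\|x^{k+1}-x^k\|\le\frac{2E_{\lfloor k/2\rfloor}}{\mu(k+1)}=O\big(k^{-\frac{1+s}{2s}}\big).
$$

(ii) *There is $T\in\Omega^1_\mu$ with $\operatorname{Fix}(T)=\{0\}$ such that, for every $x^0\ne0$,*
$$
\|x^k\|\sim((q-1)k)^{-\frac{1-s}{2s}},\qquad\|x^{k+1}-x^k\|\sim((q-1)k)^{-\frac{1+s}{2s}}.
$$

For example, $\mu=\sqrt3/2$ gives the local rate $O(k^{-3/2})$ and the global rate $O(k^{-1/2})$.

The proof uses a sharp form of the lower bound in (3.3). In the plane this bound follows from quasiconformal theory; see [5] and [4, (1.9) and Theorem 2.1]. We include a direct proof.

**Lemma 4.2.** *There is $c_0>0$, depending only on $\mu$, such that every $\mu$-accretive $F$ satisfies*
$$
\|\Delta_vF(x)\|\ge c_0\big(\|v\|/\|w\|\big)^q\,\|\Delta_wF(x)\|\quad\text{whenever }0<\|v\|\le\|w\|.
$$

*Proof.* We may take $x=0$. Let $Q$ be the orthogonal projection onto a plane containing $v$ and $w$. On this plane $QF$ is $\mu$-accretive, and the norms of its increments lie between $\mu$ and $1$ times those of $F$. We may therefore assume that $n=2$. By mollifying and subtracting a constant, we may also assume that $F$ is smooth and $F(0)=0$.

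Identify $\mathbb R^2$ with $\mathbb C$, and write $B\in\mathcal K_\mu$ as $By=\alpha y+\beta\bar y$. The quotients $By/y$ form the circle with center $\alpha$ and radius $|\beta|$. This circle lies in the sector
$$
\{\operatorname{Re}\zeta\ge\mu|\zeta|\}=\{s\operatorname{Re}\zeta\ge\mu|\operatorname{Im}\zeta|\}.
$$
Hence $|\beta|\le s\operatorname{Re}\alpha-\mu|\operatorname{Im}\alpha|\le s\operatorname{Re}\alpha$. For all unit vectors $e,e'$ it follows that
$$
\langle Be,e\rangle\le(1+s)\operatorname{Re}\alpha\le q\langle Be',e'\rangle. \tag{4.2}
$$
In particular, $\|Be\|\le(q/\mu)\|Be'\|$. So Lemma 3.4 applies to every circle centered at $0$, with $H=q/\mu$, and gives
$$
\max_{\|y\|=\theta r}\|F(y)\|\le A\min_{\|y\|=r}\|F(y)\|,\qquad r>0. \tag{4.3}
$$

Let $\Phi(r)$ be the mean of $\langle F(re),e\rangle$ over the unit circle. Then
$$
\mu\min_{\|y\|=r}\|F(y)\|\le\Phi(r)\le\max_{\|y\|=r}\|F(y)\|. \tag{4.4}
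$$
The derivative $\Phi'(r)$ is the mean of $\langle DF(re)e,e\rangle$. Integrating $\frac d{dt}\langle F(re^{it}),ie^{it}\rangle$ over a period shows that $\Phi(r)/r$ is the mean of $\langle DF(re)(ie),ie\rangle$. By (4.2), $\Phi'(r)\le q\Phi(r)/r$, so $\Phi(r)/r^q$ is nonincreasing. With (4.3) and (4.4), we conclude that
$$
A\|F(v)\|\ge\Phi(\theta\|v\|)\ge\Big(\frac{\theta^2\|v\|}{\|w\|}\Big)^q\Phi\Big(\frac{\|w\|}\theta\Big)\ge\frac\mu A\Big(\frac{\theta^2\|v\|}{\|w\|}\Big)^q\|F(w)\|. \qquad\square
$$

*Proof of Theorem 4.1.* We first prove (i). Since $F=I-T$ is not constant, $\Delta_wF(0)\ne0$ for some $w$. By Lemma 4.2, $\|\Delta_vF(0)\|$ has a positive lower bound on the sphere $\|v\|=\|w\|$. The norm is $\mu$-rigid by Proposition 2.5(i), so the upper bound in (3.3) shows that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Since $\|F(x^k)\|$ is nonincreasing, every Picard sequence is bounded.

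Applying (1.1) to $x^k$ and $x^{k+1}$ gives
$$
\mu\|F(x^{k+1})-F(x^k)\|\le\|F(x^k)\|-\|F(x^{k+1})\|.
$$
Thus $F(x^k)=x^k-x^{k+1}$ converges, and boundedness forces its limit to be $0$. Any cluster point $x^*$ is therefore a fixed point. The set $\operatorname{Fix}(T)$ is bounded, and it is affine by Theorem 3.1, so it equals $\{x^*\}$.

Since $\|x^k-x^*\|\le\|x^0-x^*\|$, Lemma 4.2 gives
$$
\|x^{k+1}-x^k\|\ge c_0\frac{\|x^1-x^0\|}{\|x^0-x^*\|^q}\,\|x^k-x^*\|^q.
$$
As $1/(q-1)=(1-s)/(2s)$, Lemma 3.6 yields (i) with $c=(q-1)\mu c_0$.

To prove (ii), we modify the radial stretch $\|x\|^{q-1}x$, the classical extremal map of quasiconformal theory, so that (1.1) holds with exactly the constant $\mu$. Let
$$
a(r):=\frac{r^{q-1}}{1+(q+1)r^{q-1}},\qquad F(x):=a(\|x\|)x,\qquad T:=I-F. \tag{4.5}
$$
The operator $F$ is $C^1$, and $DF(0)=0$. For $x\ne0$, the matrix $B=DF(x)$ is symmetric, with eigenvalues
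$$
a=a(\|x\|)\quad\text{and}\quad b=a\big(1+(q-1)\tau\big),\qquad\text{where }\tau:=1-(q+1)a\in(0,1).
$$
In particular, $0<a<b<qa<1$. Put $m=(a+b)/2$ and $\xi=(b-a)/(b+a)$. Since $q+1=2/(1-s)$,
$$
\frac\xi s=\frac\tau{1-s+s\tau}=1-\frac{(1-s)(1-\tau)}{1-s+s\tau}\le1-2a.
$$
Also $m(1-\xi^2)=2ab/(a+b)\le2a$. Hence $\xi^2+s^2m(1-\xi^2)\le s^2$, that is,
$$
(1-s^2m)(1-\xi^2)\ge\mu^2.
$$

Let $\|w\|=1$ and $u=\|Bw\|<1$. The identity $(B-aI)(B-bI)=0$ gives $2m\langle Bw,w\rangle=u^2+ab$. By the arithmetic–geometric mean inequality,
$$
2\langle Bw,w\rangle-s^2u^2=\frac{1-s^2m}m\,u^2+m(1-\xi^2)\ge2\mu u.
$$
This says that $\|w-Bw\|^2\le(1-\mu u)^2$, so $\|w-Bw\|+\mu\|Bw\|\le1$. Integration along segments shows that $T\in\Omega_\mu^1$.

The radii $r_k=\|x^k\|$ satisfy $r_{k+1}=(1-a(r_k))r_k$. They decrease to $0$, and $r_{k+1}^{1-q}-r_k^{1-q}\to q-1$. Therefore $r_k\sim((q-1)k)^{-1/(q-1)}$, and the step length is $a(r_k)r_k\sim r_k^q$. $\square$

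## 5. Convergence rate analysis for the other exponents

In this section we determine the optimal rates for $\gamma\ne1$. For $\gamma<1$, exponential convergence was proved in [7, Corollary 5.5]. We show that the operator is in fact a contraction, and identify the best factor.

**Proposition 5.1.** *Let $\gamma\in(0,1)$ and $\mu\in(0,1]$, and let $\rho$ be the unique root in $[0,1)$ of $\rho^\gamma+\mu(1-\rho)^\gamma=1$. In any norm, a $\mu$-GAN operator with exponent $\gamma$ is either a translation or $\rho$-Lipschitz. The factor $\rho$ is attained by $T=\rho I$.*

*Proof.* The function $\varphi(t)=t^\gamma+\mu(1-t)^\gamma$ is strictly concave on $[0,1]$. It satisfies $\varphi(0)\le1=\varphi(1)$, and it exceeds $1$ just to the left of $1$. Hence $\{\varphi\le1\}=[0,\rho]\cup\{1\}$.

By (1.1) and the triangle inequality, the ratio $\|Tx-Ty\|/\|x-y\|$ takes its values in this set. The ratio is continuous on the connected space of unordered pairs of distinct points. So it is either always at most $\rho$ or always equal to $1$. In the second case, (1.1) forces $I-T$ to be constant. Finally, $\rho I$ satisfies (1.1) with equality. $\square$

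For $\gamma>1$, the improvement of Section 4 has no counterpart.

**Theorem 5.2.** *Let the norm be Euclidean, $n\ge2$, $\gamma>1$ and $\mu>0$. For every positive sequence $\varepsilon_k\to0$, some $T\in\Omega_\mu^\gamma$ with $\operatorname{Fix}(T)=\{0\}$ has a Picard sequence satisfying*
$$
\limsup_{k\to\infty}\frac{\|x^{k+1}-x^k\|}{\varepsilon_kk^{-1/\gamma}}=\infty,\qquad\limsup_{k\to\infty}\frac{\|x^k\|}{\varepsilon_k}=\infty.
$$

To prove it, we first construct a family of GAN operators. Let $R_\omega=e^{\omega K}$ be the rotation by the angle $\omega$ in the first two coordinates, so that $\|K\|=1$. Fix $\eta\in(0,1/4]$ with $\mu(4\eta)^\gamma\le1/2$.

**Lemma 5.3.** *Let $a,\omega:\mathbb R\to(0,1]$ be continuous and piecewise $C^1$, with $a$ nonincreasing and*
$$
\max\{a,|a'|,\omega\}\le\eta a^{1/\gamma},\qquad|\omega'|\le a/2. \tag{5.1}
$$
*Define $T0=0$, and $Tx=(1-a(t))R_{\omega(t)}x$ with $t=-\log\|x\|$ for $x\ne0$. Then $T\in\Omega_\mu^\gamma$.*

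*Proof.* Put $e=x/\|x\|$. Away from the break points,
$$
DT(x)=R_\omega\big[(1-a)I+a'ee^\top-(1-a)\omega'Kee^\top\big].
$$
Since $a'\le0$ and $a,|a'|\le1/4$, the matrix $(1-a)I+a'ee^\top$ has norm $1-a$. Hence
$$
\|DT\|\le1-a/2,\qquad\|I-DT\|\le\omega+a+|a'|+|\omega'|\le4\eta a^{1/\gamma}.
$$
Thus $\|DT\|^\gamma+\mu\|I-DT\|^\gamma\le1$. On a segment that avoids $0$, this bound holds at all but finitely many points, so Jensen's inequality gives (1.1) for its endpoints. The remaining pairs follow by continuity. $\square$

*Proof of Theorem 5.2.* Let $\nu=1-1/\gamma$ and $t_1=0$, and choose $a_1>0$ with $a_1^\nu\le\eta\nu$. Given $t_j$ and $a_j$, put
$$
\omega_j:=\eta a_j^{1/\gamma},\qquad t_{j+1}:=t_j+3+2\omega_j/a_j.
$$
Then choose $a_{j+1}\in(0,a_j/2)$ so small that
$$
\varepsilon_k\le\frac{e^{-t_{j+1}}}{j+1}\quad\text{for all }k\ge\frac1{2a_{j+1}}. \tag{5.2}
$$
Define continuous functions $a$ and $\omega$, both constant on $(-\infty,0]$, as follows.

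- Let $a=a_j$ on $[t_j,t_{j+1}-1]$, and let $a^\nu$ be affine on $[t_{j+1}-1,t_{j+1}]$.
- Let $\omega=\omega_j$ on $[t_j-1,t_j+2]$, and let $\omega$ be affine on $[t_j+2,t_{j+1}-1]$.

Both $a$ and $|a'|$ are at most $\nu^{-1}a_1^\nu a^{1/\gamma}\le\eta a^{1/\gamma}$. Since $\omega$ reaches $\omega_{j+1}$ before $a$ leaves $a_j$, we have $\omega\le\eta a^{1/\gamma}$. Where $\omega$ varies, $|\omega'|\le a_j/2=a/2$. So (5.1) holds, and Lemma 5.3 provides $T\in\Omega_\mu^\gamma$. Its only fixed point is $0$, because $a>0$.

Start from the first coordinate vector, and put $\tau_k=-\log\|x^k\|$. The iterates stay in the plane of rotation, and
$$
a(\tau_k)\le\tau_{k+1}-\tau_k\le2a(\tau_k)\le1/2.
$$
Since $a$ is positive and continuous, $\tau_k\to\infty$. Let $k_j$ be the last index with $\tau_k\le t_j+2$. The sequence enters $[t_j,t_j+\frac12]$ and then moves to $\tau_{k_j}\ge t_j+\frac32$ in steps of at most $2a_j$. Hence $k_j\ge1/(2a_j)$. Moreover,
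$$
\|x^{k_j}\|\ge e^{-t_j-2},\qquad\|x^{k_j+1}-x^{k_j}\|\ge\|x^{k_j}\|\sin\omega_j\ge\frac\eta4e^{-t_j-2}k_j^{-1/\gamma}.
$$
By (5.2), $e^{-t_j}\ge j\,\varepsilon_{k_j}$ for $j\ge2$. This proves both assertions. $\square$

Table 1 collects the rates for operators in $\Omega_\mu^\gamma$. No row assumes Hölder regularity.

**Table 1.** Convergence rates in $\Omega_\mu^\gamma$, with $s=\sqrt{1-\mu^2}$.

| Exponent | Conditions | Local rate | Global rate |
|---|---|---|---|
| $\gamma<1$ | any norm | $O(\rho^k)$, attained | $O(\rho^k)$, attained |
| $\gamma=1$ | inner product, $n\ge2$, $\mu<1$ | $O(k^{-\frac{1+s}{2s}})$, attained | $O(k^{-\frac{1-s}{2s}})$, attained |
| $\gamma=1$ | $\mu$-rigid norm | $O(k^{-1-\sigma})$ for some $\sigma>0$ | $O(k^{-\sigma})$ |
| $\gamma=1$ | norm not $\mu$-rigid | $o(k^{-1})$, optimal | arbitrarily slow |
| $\gamma>1$ | inner product, $n\ge2$ | $o(k^{-1/\gamma})$, optimal | arbitrarily slow |

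## 6. Convergence rate analysis for optimization

In this section we apply the preceding results to the gradient descent operator $T=I-\beta\nabla f$ in the Euclidean norm. In [7, Theorem 6.5], this operator is shown to be GAN with exponent $1$ when $\nabla f$ is bi-Lipschitz and the step size is admissible. The condition below allows the Hessian to vanish. Convex functions of this type were studied by Kovalev and Maldonado [6] as potentials of quasiconformal mappings.

**Theorem 6.1.** *Let $n\ge2$ and $\kappa>1$. Let $f\in C^2(\mathbb R^n)$ be convex and not affine, and suppose that*
$$
\lambda_{\max}(\nabla^2f(x))\le\min\{L,\ \kappa\,\lambda_{\min}(\nabla^2f(x))\}\quad\text{for all }x.
$$
*Then $f$ has a unique minimizer $x^*$, and gradient descent with $\beta\in(0,2/L)$ satisfies*
$$
\|x^k-x^*\|=O\big(k^{-\frac1{\kappa-1}}\big),\quad\|\nabla f(x^k)\|=O\big(k^{-\frac\kappa{\kappa-1}}\big),\quad f(x^k)-f(x^*)=O\big(k^{-\frac{\kappa+1}{\kappa-1}}\big).
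$$
*None of these exponents can be improved.*

*Proof.* Let $B=\beta\nabla^2f(x)$, let $a$ be its least eigenvalue, and let $\|w\|=1$. If $a=0$, then $B=0$. Otherwise $(B-aI)(B-\kappa aI)$ is negative semidefinite, which gives the Kantorovich inequality
$$
(1+\kappa)a\langle Bw,w\rangle\ge\|Bw\|^2+\kappa a^2\ge2\sqrt\kappa\,a\|Bw\|.
$$
In both cases $\langle Bw,w\rangle\ge\delta\|Bw\|$, where $\delta:=2\sqrt\kappa/(1+\kappa)$. Since $\|Bw\|^2\le\beta L\langle Bw,w\rangle$, we also have
$$
\|w-Bw\|\le\big(1-(2-\beta L)\langle Bw,w\rangle\big)^{1/2}\le1-\mu\|Bw\|,\qquad\mu:=(1-\beta L/2)\delta.
$$
Integration along segments shows that $\beta\nabla f$ is $\delta$-accretive and that $T$ is $\mu$-GAN with exponent $1$. By Theorem 4.1, $T$ has a unique fixed point $x^*$, which is the unique minimizer of $f$.

With $\delta$ in place of $\mu$, formula (4.1) gives $q=\kappa$. For $x^0\ne x^*$, Lemma 4.2 therefore yields $\|x^{k+1}-x^k\|\ge c\|x^k-x^*\|^\kappa$ for some $c>0$. Lemma 3.6 gives the first two rates. The third follows from $f(x^k)-f(x^*)\le\|\nabla f(x^k)\|\,\|x^k-x^*\|$.

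For optimality, take $f(x)=\int_0^{\|x\|}r\,a(r)\,dr$, with $a(r)$ as in (4.5) and $q=\kappa$. The hypotheses hold with $L=1$, and $f(x)\sim\|x\|^{\kappa+1}/(\kappa+1)$ as $x\to0$. For $\beta=1$ the iteration is that of Theorem 4.1(ii), so all three orders are attained. $\square$

## 7. Conclusions

For GAN operators with exponent $1$, the local rate $o(1/k)$ can be improved exactly when the norm is $\mu$-rigid. In that case the gain is a power of $k$, and Hölder regularity on bounded sets follows from the GAN inequality alone. For inner product norms in dimension at least two, we have found the best powers at exponent $1$ and the optimal rates at all other exponents. We have not determined the best power for other rigid norms, and our optimality result for $\gamma>1$ concerns inner product norms only.

## References

[1] J. M. Borwein, G. Li, and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., 27 (2017), pp. 1–33; arXiv:1510.06823.

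[2] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[3] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163; arXiv:1406.4834.

[4] T. Iwaniec, L. V. Kovalev, and J. Onninen, *Dynamics of quasiconformal fields*, arXiv:0811.4217, 2008.

[5] L. V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. London Math. Soc. (2), 75 (2007), pp. 391–408.

[6] L. V. Kovalev and D. Maldonado, *Mappings with convex potentials and the quasiconformal Jacobian problem*, Illinois J. Math., 49 (2005), pp. 1039–1060.

[7] Y. Lin and Y. Xu, *Convergence rate analysis for fixed-point iterations of generalized averaged nonexpansive operators*, arXiv:2108.06714, 2021.
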